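# An Additive Performance Guarantee in Combinatorial Mixture Packaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture packaging, a lightest subset of $n$ items is sought whose total weight reaches a target $t$ and whose weight in each item type reaches a prescribed minimum. For two types, Karuno and Nakahama approximated the optimum $f^*$ within a factor $1+\varepsilon$ in $O(n^3/\varepsilon)$ time. We keep their assumptions, which include $w_{\max}<t$ for the largest item weight, and put $\kappa=t/w_{\max}$.

For two types, we find a feasible solution of weight at most $f^*+\varepsilon w_{\max}$ deterministically, using $O(n\log n+\min\{\kappa,1/\varepsilon\}/\varepsilon^2)$ arithmetic operations. For any fixed number of types, $O(n\log n+\varepsilon^{-4}\log(2/\varepsilon))$ operations suffice. For two types, a randomized variant attains the factor $1+\varepsilon$ in $\tilde O(n+\varepsilon^{-\rho}\kappa^{-(\rho-1)/2})$ time, where $\rho\in(1,2]$ is any achievable exponent for $(\min,+)$-convolution. This saves a factor $\kappa^{(\rho-1)/2}$ in the second term over the best subset sum schemes.

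**Keywords:** Combinatorial food packaging, Subset sum, Additive approximation schemes, Performance guarantee.

## 1. Introduction

Our subject is the following 0-1 integer program with $m$ types of items, the principal case being $m=2$.

**Problem Q**

$$\text{minimize}\quad f(x)=\sum_{i=1}^m\sum_{k=1}^{n_i}w_{ik}x_{ik}$$

$$\text{subject to}\quad f(x)\ge t,\qquad \sum_{k=1}^{n_i}w_{ik}x_{ik}\ge b_i\quad(i=1,\dots,m),\qquad x_{ik}\in\{0,1\}.$$

The data are positive integers:

- $n_i$ counts the items of type $i$, and $n=\sum_i n_i$;
- $w_{ik}$ is the weight of item $k$ of type $i$, and $w_{\max}$ is the largest weight;
- $t$ is the target weight of the package;
- $b_i$ is the least weight that type $i$ must contribute.

We write $f^*$ for the optimal value and put $\kappa=t/w_{\max}$.

Problem Q models one operation of a multi-head weigher, which empties some of its hoppers into a package. It is NP-hard and admits pseudo-polynomial algorithms$^{(1,2)}$. For $m=2$, Karuno and Nakahama$^{(3)}$ obtained a feasible solution of weight at most $f^*+\varepsilon t\le(1+\varepsilon)f^*$ in $O(n^3/\varepsilon)$ time. They proposed a better running time and more than two types as topics for further work.

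Results on subset sum give a stronger benchmark. Kellerer et al.$^{(4)}$ achieved relative error $\varepsilon$ in $O(\min\{n/\varepsilon,\ n+\varepsilon^{-2}\log(1/\varepsilon)\})$ time. Let $\rho\in(1,2]$ be such that the $(\min,+)$-convolution of two integer sequences of length $p$ is computable in $\tilde O(p^\rho)$ time. Throughout, $\tilde O$ hides polylogarithmic factors in the sizes, the input numbers and $1/\varepsilon$. Bringmann and Nakos$^{(5)}$ gave a randomized $\tilde O(n+\varepsilon^{-\rho})$-time scheme, and Chen et al.$^{(6)}$ recently obtained this bound deterministically, even for knapsack. Alman and Vassilevska Williams$^{(7)}$ showed that $\rho<2$ is possible, and Zhou$^{(8)}$ reports an algorithm of Liu with $\rho=1.834$.

The Bringmann–Nakos algorithm approximates all subset sums below a bound. Running it on each type and scanning the two lists therefore approximates problem Q with $m=2$ in $\tilde O(n+\varepsilon^{-\rho})$ time.

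In all these schemes the error is a fraction of the whole package. We bound it by $\varepsilon w_{\max}$, a fraction of one item. This is an additive approximation scheme in the sense of Buchem et al.$^{(9)}$. The earlier schemes need accuracy $\varepsilon/\kappa$ to give this guarantee, and $\kappa$ can be of order $n$. The running times for two types compare as follows.

| Algorithm | Error $\varepsilon w_{\max}$ | Factor $1+\varepsilon$ |
|---|---|---|
| Karuno–Nakahama | $O(n^3\kappa/\varepsilon)$ | $O(n^3/\varepsilon)$ |
| Bringmann–Nakos on each type (randomized) | $\tilde O(n+\kappa^\rho\varepsilon^{-\rho})$ | $\tilde O(n+\varepsilon^{-\rho})$ |
| Theorem 1 (deterministic) | $O(n\log n+\min\{\kappa\varepsilon^{-2},\varepsilon^{-3}\})$ | $O(n\log n+\min\{\varepsilon^{-2}/\kappa,(\varepsilon\kappa)^{-3}\})$ |
| Theorem 2 (randomized) | $\tilde O(n+\kappa^{(1+\rho)/2}\varepsilon^{-\rho})$ | $\tilde O(n+\varepsilon^{-\rho}\kappa^{-(\rho-1)/2})$ |

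We know of no earlier algorithm, even for one type, that keeps the constraints exactly and attains error $\varepsilon w_{\max}$ in $\tilde O(n)+\mathrm{poly}(1/\varepsilon)$ time. Theorem 1 does so for every fixed $m$.

Rounding to a unit fixed in advance does not give this result, because the errors add up over the many chosen items. We instead derive the unit from the instance. After a light set of items is put aside, either its subset sums are already dense, or all other weights lie very close to multiples of one unit (Lemma 3).

The closest statement we know is the inverse theorem of Chen et al.$^{(6)}$, which uses Fourier analysis to place a fraction of the items near a grid. Our proof uses a growth process in the tradition of Erdős and Heilbronn$^{(10)}$. The subsequent dynamic program follows the proximity method of Eisenbrand and Weismantel$^{(11)}$ and Polak et al.$^{(12)}$.

## 2. Preliminaries

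### 2.1. Assumptions and Notation

Let $X$ be the set of items and $X_i$ the set of items of type $i$. Write $w_j$ for the weight of $j\in X$. For $Y\subseteq X$, let $Y_i=Y\cap X_i$, let $w(Y)$ be the total weight, and let $S(Y)=\{w(Y'):Y'\subseteq Y\}$. We say that $Y$ has *margin* $h$ if $w(Y_i)\ge b_i+h$ for every type $i$ under consideration.

As in Karuno and Nakahama$^{(3)}$, we assume
$$w(X_i)\ge b_i,\qquad w(X)\ge t\ge\sum_i b_i,\qquad w_{\max}<t. \tag{1}$$
The number $m$ is constant, and $0<\varepsilon\le1$. Arithmetic operations on rationals, including comparison and floor, have unit cost. Set
$$u=w_{\max},\quad N=\lceil m(m+1)/\varepsilon\rceil,\quad \Delta=u/N,\quad \ell=Nu,\quad L=100\ell,\quad R=(3m+15)L.$$
Thus $N\ge2$ and $\ell/\Delta=N^2$. For $0\le q<N$, *bucket* $q$ consists of the items with weights in $(q\Delta,(q+1)\Delta]$.

If an optimal set has weight at least $b_i+u$ in some type $i$, then $f^*<t+u$, since otherwise an item of that type could be dropped. If it has no such type, then $f^*<\sum_i b_i+mu$. Hence
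$$t\le f^*\le t+mu. \tag{2}$$

Sums of sets of reals are Minkowski sums. A finite union of closed intervals is stored as the sorted list of its components. It is *thick* if every component has length at least $\Delta$. Representing a set $A$ of sums by the thick set $A+[-\Delta,0]$ is a reformulation of the approximation notion used for subset sum$^{(4,5)}$.

### 2.2. Subset Sums in a Short Range

We use a standard consequence of the SMAWK algorithm$^{(12,13)}$.

**Lemma 1.** Let $\varphi(0),\dots,\varphi(p-1)\in\mathbb R\cup\{-\infty\}$, and let $\psi(0),\dots,\psi(q)$ be concave. The values $\max_c\{\varphi(y-c)+\psi(c)\}$ for all $0\le y<p$, with maximizers, can be computed in $O(p)$ time.

This allows a whole bucket to be processed at once, although its weights are unequal.

**Lemma 2.** Let $V\subseteq[z_0,z_0+H]$ be thick, where $H\ge u$, and let $Y\subseteq X$. The set $(V+S(Y))\cap[z_0,z_0+H]$ can be computed in $O(n\log n+NH/\Delta)$ time. For any given point $z$ of this set, a subset $Y'\subseteq Y$ with $z-w(Y')\in V$ can be found within the same bound.

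*Proof.* Translate so that $z_0=0$, and add the buckets of $Y$ one at a time. After each bucket, discard the components starting beyond $H$ and cut the rest at $H+\Delta$. This preserves thickness and does not affect later results within $[0,H]$. Below, $V$ denotes the current set.

For bucket $0$, of total weight $s$, the new set is $V+[0,s]$, because its prefix sums increase in steps of at most $\Delta$.

For any other bucket, let $v$ be its mean weight. Let $\mathrm{lo}(c)$ and $\mathrm{hi}(c)$ be the weights of its $c$ lightest and $c$ heaviest items. Then $\mathrm{lo}$ is convex, $\mathrm{hi}$ is concave, and
$$\mathrm{lo}(c)\le cv\le\mathrm{hi}(c),\qquad cv\le2\,\mathrm{lo}(c).$$
The sums of $c$ consecutive items in sorted order pass from $\mathrm{lo}(c)$ to $\mathrm{hi}(c)$ in steps of at most $\Delta$. So the new set is the union of the intervals
$$[\alpha+\mathrm{lo}(c),\ \beta+\mathrm{hi}(c)] \tag{3}$$
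over all $c$ and all components $[\alpha,\beta]$ of $V$.

Consider the grid of multiples of $v/\lceil v/\Delta\rceil\in(\Delta/2,\Delta]$. For a grid point $y$, let $[\alpha(y),\beta(y)]$ be the component of $V$ containing it. If there is none, put $\alpha(y)=+\infty$ and $\beta(y)=-\infty$. For all grid points $y\in[0,2H+\Delta]$, compute
$$\alpha'(y)=\min_c\{\alpha(y-cv)+\mathrm{lo}(c)\},\qquad \beta'(y)=\max_c\{\beta(y-cv)+\mathrm{hi}(c)\}.$$
Lemma 1, applied to each residue class modulo $v$, does this in $O(H/\Delta)$ time.

Every finite term comes from an interval (3) containing $y$. Hence $[\alpha'(y),\beta'(y)]$, when nonempty, lies in the new set and has length at least $\Delta$. Conversely, take an interval (3) starting at or before $H$. Its subinterval $[\alpha+cv,\beta+cv]$ contains a grid point $y\le2H+\Delta$, so the whole interval lies in $[\alpha'(y),\beta'(y)]$. As the computed intervals contain their respective grid points, one pass with a stack merges them.

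To trace a point $z$ back, use the stored optimizers to find an interval (3) containing it. Then choose $c$ consecutive items whose sum lies in $[z-\beta,z-\alpha]$. For bucket $0$, choose a prefix instead. $\square$

### 2.3. Rounding Weights to a Common Unit

Lemmas 3–6 do not use assumption (1). They remain valid, with the same parameters, when only some types are present and the $b_i$ are arbitrary nonnegative numbers.

**Lemma 3.** In $O(n\log n+N^3)$ time, one can find a set $E\subseteq X$ with $w(E)\le81\ell$, together with one of the following.

(a) A closed interval of length $u$ contained in $S(E)+[-2\Delta,0]$.

(b) A positive integer $M\le N$, a unit $g\ge\Delta$ with $gM\le u$, and labels $a_j\in\{1,\dots,M\}$ such that
$$|w_j-ga_j|\le\frac{\Delta}{4M}\qquad(j\in X\setminus E). \tag{4}$$

*Proof.* If bucket $0$ weighs at least $u$, a minimal subset of it of weight at least $u$ gives (a). Otherwise, put all of bucket $0$ into $E$.

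*Growth.* Let $\gamma=\Delta/16$ and $\Omega=[-2u,3u]$, and start with $B=[0,\Delta]$. The *candidates* are the lightest and the heaviest remaining item of each bucket. Suppose that a candidate of weight $v$ and a choice of sign make the measure of $((B\pm v)\setminus B)\cap\Omega$ exceed $\gamma$. Then move this item to $E$, replace $B$ by $B\cup(B\pm v)$ with that sign, and fill every gap of length at most $\Delta$. Repeat as long as possible.

There are at most $5u/\gamma=80N$ rounds, so $w(E)\le81\ell$. The set $B$ has $O(N^2)$ components, and $O(N)$ of them lie within distance $u$ of $\Omega$. Testing all candidates and updating $B$ therefore costs $O(N^2)$ per round.

Let $\sigma$ be the total weight of the items used with the minus sign. Filling the gaps does not change $B+[0,\Delta]$, so by induction
$$B+[0,\Delta]\subseteq S(E)-\sigma+[0,2\Delta].$$
If the final component containing $0$ has length at least $u$, this gives (a). If no item remains, (b) holds with $M=1$ and $g=u$.

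Otherwise, let $\alpha_0\in(-u,0]$ be the left endpoint of that component, and let $\alpha_1<\alpha_2<\cdots$ be the subsequent left endpoints of $B$. Boundary points of $B$ are at least $\Delta$ apart, and left endpoints are more than $2\Delta$ apart.

*Matching endpoints.* Let $v$ be the weight of a candidate. Both of its tests failed, so within $[-2u,2u]$ the sets $B$ and $B-v$ differ in measure at most $2\gamma$.

Let $\alpha\in[-3u/2,3u/2]$ be a left endpoint of one of these two sets. That set occupies exactly the right half of $(\alpha-\Delta/2,\alpha+\Delta/2)$. The other set has at most one boundary point in this neighborhood. Unless it has a left endpoint $\alpha'$ there, the two sets differ there in measure at least $\Delta/2>2\gamma$. So $\alpha'$ exists, and they differ there in measure $|\alpha-\alpha'|\le2\gamma$. Call $\alpha'$ the *partner* of $\alpha$.

If $\alpha_{p+1}\le u+2\gamma$, the partners of $\alpha_p$ and $\alpha_{p+1}$ are consecutive left endpoints of $B-v$. Indeed, a left endpoint between them would have its own partner strictly between $\alpha_p$ and $\alpha_{p+1}$. The neighborhoods of the $\alpha_p$ are disjoint, so there is an integer $a(v)$ with
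$$\sum_{p\ge0:\ \alpha_p\le u+2\gamma}|\alpha_{p+a(v)}-\alpha_p-v|\le2\gamma. \tag{5}$$
Since $v>\Delta$, we have $a(v)\ge1$.

*The unit.* Let $v_0$ be the largest remaining weight, and put $M=a(v_0)$ and $g=v_0/M$. By (5), $\alpha_M\le u+2\gamma$. For a candidate weight $v$ and $a=a(v)$, we also have $\alpha_a\le\alpha_M+4\gamma$, whence $a\le M$. Now apply (5), for $v$ and for $v_0$, to the two sides of the identity
$$\sum_{p=0}^{M-1}(\alpha_{p+a}-\alpha_p)=\sum_{p=0}^{a-1}(\alpha_{p+M}-\alpha_p).$$
This yields $|Mv-av_0|\le4\gamma$, which is (4) for the candidates.

Moreover, $2\Delta M<\alpha_M-\alpha_0\le v_0+2\gamma$, so $g>15\Delta/8$ and $M\le N$. The labels $a,a'$ of the two candidates of a bucket satisfy $g|a-a'|\le3\Delta/2<g$, so they coincide. Every remaining item of that bucket then satisfies (4) with this label. $\square$

In case (b), put $Z=X\setminus E$. Define the *rounded weight* $r_j=ga_j$ for $j\in Z$, and let $r(Y)=\sum_{j\in Y}r_j$. Then $r_j\le u$ and $1/2\le r_j/w_j\le2$.

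An *exchange* is a pair of disjoint nonempty subsets of $Z$ that have equal rounded weights and at most $M$ items each. By (4), their true weights differ by at most $\Delta/2$. The next lemma is the usual zero-sum argument$^{(11,12)}$.

**Lemma 4.** Given disjoint $P,Q\subseteq Z$, one can remove disjoint exchanges $(P',Q')$ with $P'\subseteq P$ and $Q'\subseteq Q$, in $O(n+N)$ time, so that one of the two remainders has rounded weight at most $\ell$. If $r(P)=r(Q)$, both remainders are empty.

*Proof.* Keep a stack of items. Its *height* is the sum of its labels from $P$ minus the sum of its labels from $Q$. Push an unused item of $P$ if the height is nonpositive, and one of $Q$ otherwise. Stop when the required item does not exist. Whenever the new height equals that of a proper initial part of the stack, possibly the empty part, pop all items above that part.

Heights stay in $(-M,M]$, and before each push the initial parts have distinct heights. Thus the stack never holds more than $M$ items of either set, and every popped group is an exchange. At the end, one remainder lies entirely on the stack.

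If $r(P)=r(Q)$, the height equals the label sum of the unused items of $Q$ minus that of the unused items of $P$. The process can then stop only at height zero with all items used, and the stack is empty at height zero. $\square$

**Lemma 5.** Let $Y,Y'\subseteq Z$ have margin $m\ell$ and equal rounded weights. For any $z$ between $w(Y)$ and $w(Y')$, one can find in $O(n+N)$ time a subset of $Z$ with margin $0$ and weight in $[z,z+m\Delta/2]$.

*Proof.* By Lemma 4, the change from $Y$ to $Y'$ splits into exchanges. Let $d_e\in[-\ell,\ell]^m$ record how exchange $e$ changes the weights of the types. Write $z=(1-\theta)w(Y)+\theta w(Y')$ with $\theta\in[0,1]$, and give every exchange the coefficient $\theta_e=\theta$. This fractional solution has weight $z$ and margin $m\ell$.

Admit the coefficients one at a time. Whenever the vectors of the admitted fractional coefficients are linearly dependent, move these coefficients along a dependency until one reaches $0$ or $1$. This preserves $\sum_e\theta_ed_e$ and finally leaves at most $m$ fractional coefficients.

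Round each of these in a direction that does not decrease the total weight, and apply to $Y$ the exchanges with coefficient $1$. The rounding adds at most $m\Delta/2$ to the total and removes at most $m\ell$ from any type. $\square$

### 2.4. Subset Sums in an Arbitrary Window

**Lemma 6.** Suppose that case (b) holds, and let $\tau$ be given. Call a subset of $Z$ *relevant* if it has margin $R-L$ and weight in $[\tau,\tau+L]$. In $O(n\log n+N^3)$ time, one can compute the weights of $O(N^2)$ pairs $(Y,Y')$ satisfying the hypothesis of Lemma 5, such that the weight of every relevant set lies between the two weights of some pair. Any one pair can be recovered within the same bound.

*Proof.* Put
$$K=3L,\qquad K'=(m+3)L,\qquad h=(3m+6)L,$$
so that $R-L=h+8L$. We may assume that $w(Z_i)\ge b_i+h+8L$ for all $i$, that $\sum_i(b_i+h+8L)\le\tau+L$, and that $w(Z)\ge\tau$. Otherwise no set is relevant.

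*Two greedy sets.* The *plus order* sorts $Z$ by nondecreasing ratio $r_j/w_j$, and the *minus order* is its reverse. In each order, let $F_i^\pm$ be the shortest prefix of $Z_i$ of weight at least $b_i+h$. Our assumptions give $\sum_iw(F_i^\pm)<\tau-u$.

Obtain $G^\pm$ from $\bigcup_iF_i^\pm$ by adding the other items in the corresponding order. For $G^-$, stop when the weight reaches $\tau-u$. For $G^+$, stop when it reaches $\tau+L+2\ell$ or no item is left. At least one item is added in each case. Both sets have margin $h$, and
$$\tau-u\le w(G^-)<\tau\le w(G^+)\le\tau+L+3\ell. \tag{6}$$

*Case 1: $r(G^-)\ge r(G^+)$.* Since $G^-\ne Z$, also $G^+\ne Z$, and hence $w(G^+)\ge\tau+L+2\ell$. Apply Lemma 4 to $P=G^+\setminus G^-$ and $Q=G^-\setminus G^+$. The remainders satisfy $r(P^\circ)\le r(Q^\circ)$, so $r(P^\circ)\le\ell$ and $w(P^\circ)\le2\ell$.

The set $Y'=(G^+\setminus P^\circ)\cup Q^\circ$ has rounded weight $r(G^-)$, true weight at least $\tau+L$, and margin $h-2\ell\ge m\ell$. The single pair $(G^-,Y')$ therefore suffices.

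*Case 2: $r(G^-)<r(G^+)$.* Let $\mu^\pm\in[1/2,2]$ be the ratio of the last item added to $G^\pm$. We claim that
$$r(Y)-r(G^+)\ge\mu^+\bigl(w(Y)-w(G^+)\bigr)\quad\text{if }w(Y_i)\ge w(F_i^+)\text{ for all }i, \tag{7}$$
$$r(Y)-r(G^-)\le\mu^-\bigl(w(Y)-w(G^-)\bigr)\quad\text{if }w(Y_i)\ge w(F_i^-)\text{ for all }i. \tag{8}$$
For (7), let $\mu_i$ be the larger of $\mu^+$ and the ratio of the last item of $F_i^+$. Ratios are at most $\mu_i$ in $G_i^+$ and at least $\mu_i$ in $Z_i\setminus G_i^+$. Hence
$$r(Y_i)-r(G_i^+)\ge\mu_i\bigl(w(Y_i)-w(G_i^+)\bigr).$$
If $\mu_i>\mu^+$, then $G_i^+=F_i^+$, so the last factor is nonnegative. We may thus replace $\mu_i$ by $\mu^+$ and sum over $i$. The proof of (8) is symmetric.

Now let $Y$ be relevant. By (6)–(8),
$$r(G^+)-2(L+3\ell)\le r(Y)\le r(G^-)+2(L+u).$$
Since we are in Case 2, this gives
$$|r(Y)-r(G^\pm)|\le K. \tag{9}$$
We also have
$$r(Y_i)\ge r(F_i^\pm)\quad\text{for all }i. \tag{10}$$
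For the plus sign, this holds because $w(Y_i)\ge w(F_i^+)$ and $F_i^+$ has the smallest ratios in $Z_i$. Suppose that it fails for the minus sign, and let $\hat Y$ arise from $Y$ by replacing $Y_i$ with $F_i^-$. Then $r(\hat Y)>r(G^-)-K$ by (9), whereas
$$w(\hat Y)\le w(Y)-(8L-u)\le w(G^-)-2K.$$
This contradicts (8) for $\hat Y$, as $\mu^-\ge1/2$.

*Proximity in Case 2.* Fix a sign, and omit it from $G$ and $F_i$. Suppose that an exchange has $P'\subseteq Y\setminus G$ and $Q'\subseteq G\setminus Y$, and that all of $Q'$ precedes all of $P'$. Replacing $P'$ by $Q'$ in $Y$ preserves $r(Y)$. It cannot decrease $w(Y)$ in the plus order, and cannot increase it in the minus order. We make such replacements in two stages.

First, for each type with $G_i=F_i$, use the exchanges given by Lemma 4 for $Y_i\setminus G_i$ and $G_i\setminus Y_i$. By (10), this leaves $r(G_i\setminus Y_i)\le\ell$.

Second, apply Lemma 4 to $Y\setminus G$ and to the items of $G\setminus Y$ of the other types. The latter precede every item outside $G$, so these replacements are allowed too. Afterwards either $r(G\setminus Y)\le(m+1)\ell$, or $r(Y\setminus G)\le\ell$. In the second event, (9) gives $r(G\setminus Y)\le K+\ell$.

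Doing this for each sign, starting from the original $Y$, gives sets $Y^\pm$ with
$$r(Y^\pm)=r(Y),\qquad w(Y^-)\le w(Y)\le w(Y^+),\qquad r(G^\pm\setminus Y^\pm)\le K'. \tag{11}$$

*Tables in Case 2.* For every multiple $s$ of $g$ with $|s-r(G^+)|\le K$, compute a heaviest set $A\subseteq Z$ with $r(A)=s$ and $r(G^+\setminus A)\le K'$, if there is one. Start from $G^+$, and process first the deletions and then the insertions, one label at a time. Within a label, the lightest items are deleted and the heaviest are inserted, so the gain is concave in their number.

The table is indexed by the change of rounded weight, which lies in $[-K',K]$. It has $O(N^2)$ entries, since $g\ge\Delta$. By Lemma 1, applied to residue classes modulo the label, each of the $2M$ passes takes $O(N^2)$ time. Compute the lightest sets around $G^-$ in the same way.

All tabulated sets have margin $h-2K'\ge m\ell$. Pair the two entries for each $s$ occurring in both tables. By (9) and (11), these pairs have the required property. $\square$

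Let $T$ be a nonempty set of types. A *realization* of a number $z$ on $T$ is a set $Y$ of items of these types with
$$w(Y_i)\ge b_i\quad(i\in T),\qquad z\le w(Y)\le z+(m+1)\Delta.$$

**Lemma 7.** Given $T$ and a closed interval $J$ of length $O(\ell)$, one can compute in $O(n\log n+N^3)$ time a finite union $V\subseteq J$ of closed intervals with the following properties.

(i) If a set of items of the types in $T$ has margin $R$ and weight in $J$, its weight lies in $V$. When $|T|=1$, this holds with margin $0$.

(ii) Any given $z\in V$ can be realized on $T$ within the same time bound.

(iii) Only $O(1)$ components of $V$ are shorter than $\Delta$.

*Proof.* Restrict $X$ to the types in $T$, and first consider margin $R$. By splitting $J$ into $O(1)$ pieces, assume that its length is at most $\ell$. If $w(X_i)<b_i+R$ for some $i$, return the empty set. Otherwise, intersect $J$ with $[\sum_ib_i+R,\ w(X)]$ and apply Lemma 3.

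*Case (a).* Let $[z_0,z_0+u]$ be the interval found, so that $-2\Delta\le z_0\le81\ell$. Include in $V$ every $z\in J$ with $z\le w(X)-L$. To realize such a $z$, take for each type a minimal subset of $X_i\setminus E$ of weight at least $b_i$. Their union $Y$ satisfies
$$w(Y)\le\sum_ib_i+mu\le z-z_0\le w(X\setminus E).$$
By adding items of $X\setminus E$ one at a time, we reach $z-w(Y)\in[z_0,z_0+u]$. Lemma 2, started from $[-2\Delta,0]$, supplies $E'\subseteq E$ with $z\le w(Y\cup E')\le z+2\Delta$.

Include a point $z\in J$ with $z\ge w(X)-L$ if $w(X)-z\in[0,\Delta]+S(X)$. Every subset sum in this range qualifies. Lemma 2 computes these points. For a given one, it supplies a set of weight at most $L$ whose complement is a realization.

*Case (b).* Apply Lemma 6 with $\tau=\max J-L$. Let $U$ be the union of the intervals between the weights of the pairs, intersected with $[\tau,\tau+L]$. By Lemma 2, compute
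$$V=\bigl(U+[-\Delta,0]+S(E)\bigr)\cap J.$$
If $Y$ has margin $R$ and weight in $J$, then $Y\setminus E$ is relevant, so $w(Y)\in V$. Conversely, for $z\in V$, Lemma 2 gives $E'\subseteq E$ and $z'\in U$ with $z\le z'+w(E')\le z+\Delta$. Lemma 5, applied to $z'$, completes the realization.

*A single type $i$.* Run the construction above with $b_i$ replaced by $0$. Add the set $([-\Delta,0]+S(X_i))\cap[0,R]$, computed by Lemma 2. Then intersect the union with $[b_i,\infty)$ and the original $J$. This gives (i) for margin $0$. Property (ii) holds because the set returned for $z$ weighs at least $z\ge b_i$.

In every case, $V$ is a union of $O(1)$ intersections of a thick set with an interval, which proves (iii). $\square$

## 3. Heuristic Performance

### 3.1. Algorithm

The algorithm guesses which types lie within $R$ of their minimum weights in an optimal solution. It treats these types separately and all the others together. A *configuration* is a partition of the types into groups, with a set of realizable numbers for each group.

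**Algorithm 1**

**Step 1.** If $t\le\ell$, form one configuration with a group for each type. Compute its sets $V_i=([-\Delta,0]+S(X_i))\cap[b_i,t+mu]$ by Lemma 2, and go to Step 3.

**Step 2.** For every $I\subseteq\{1,\dots,m\}$, form a configuration by Lemma 7. Each $i\in I$ is a group with window $[b_i,b_i+R]$. The remaining types, if any, form one group with window
$$\Bigl[t-\sum_{i\in I}b_i-mR,\ \ t-\sum_{i\in I}b_i+mu\Bigr].$$

**Step 3.** Among all configurations, choose one, and one number from each of its sets, so that the sum is at least $t$ and is as small as possible.

**Step 4.** Realize the chosen numbers, and return the incidence vector $x'$ of the union.

If $t\le\ell$, that is, $\kappa\le N$, Steps 1 and 4 take $O(n\log n+\kappa N^2)$ time. Otherwise, Steps 2 and 4 take $O(n\log n+N^3)$ time.

For $m\le2$, a configuration has at most two sets, and Step 3 is a linear scan. For each component $[\alpha,\beta]$ of the first set, find the first component $[\alpha',\beta']$ of the second with $\beta+\beta'\ge t$. This pair gives the value $\max\{t,\alpha+\alpha'\}$.

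For $m\ge3$, form the Minkowski sum of the sets successively. Every partial sum lies in an interval of length $O(\ell)$ and has $O(1)$ components shorter than $\Delta$, so it has $O(N^2)$ components. Sorting the pairwise sums of components takes $O(N^4\log N)$ time.

### 3.2. Analysis

**Theorem 1.** Let $m$ be fixed and $0<\varepsilon\le1$. For every instance of problem Q satisfying (1), Algorithm 1 returns a feasible solution $x'$ with
$$t\le f(x')\le f^*+\varepsilon w_{\max}.$$
It is deterministic. It uses $O(n\log n+\min\{\kappa,1/\varepsilon\}/\varepsilon^2)$ arithmetic operations for $m\le2$, and $O(n\log n+\varepsilon^{-4}\log(2/\varepsilon))$ for $m\ge3$.

*Proof.* The time bounds were shown above, as $N=\Theta(1/\varepsilon)$.

Let $Y^*$ be optimal. We claim that in some configuration, the weight of $Y^*$ in each group belongs to the set of that group. In Step 1 this follows from (2). In Step 2, take $I=\{i:w(Y_i^*)\le b_i+R\}$. The other types have margin $R$, and their joint weight lies in the stated window by (2). Lemma 7(i) proves the claim.

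The numbers chosen in Step 3 therefore have a sum in $[t,f^*]$. Their realizations are disjoint and meet all type constraints. Each weighs at least its number, so $x'$ is feasible. There are at most $m$ groups, whence
$$f(x')\le f^*+m(m+1)\Delta\le f^*+\varepsilon w_{\max}.\qquad\square$$

### 3.3. A Randomized Variant

For small $\kappa$, fast convolution gives a better bound. We use two subroutines from Section 4 of Bringmann and Nakos$^{(5)}$, stated in our notation. Scale the data by $N$ so that $\Delta$ is an integer.

**Lemma 8 (Bringmann and Nakos).** Let $H\ge u$.

(i) Given finite integer sets $A$ and $A'$, each within an interval of length $H$, one can compute in $\tilde O(|A|+|A'|+(H/\Delta)^\rho)$ time a set $C\subseteq A+A'$ of size $O(H/\Delta)$ with $C+[-\Delta,0]=A+A'+[-\Delta,0]$.

(ii) Given $Y\subseteq X$, one can compute in $\tilde O(|Y|+(H/\Delta)^\rho)$ time a set $A\subseteq S(Y)$ of size $O(H/\Delta)$ such that, with probability at least $1/2$,
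$$(S(Y)\cap[0,H])+[-\Delta,0]\subseteq A+[-\Delta,0].$$
A subset with any given sum in $A$ is recovered by retracing the computation.

Part (ii) is their $(H+\Delta,\Delta)$-approximation of the subset sums. We combine these subroutines with a random splitting that narrows the convolutions, a device used for knapsack by Bringmann and Cassis$^{(14)}$.

**Theorem 2.** Let $m\le2$ and $0<\varepsilon\le1$, and assume (1). There is a randomized algorithm with running time $\tilde O(n+\kappa^{(1+\rho)/2}\varepsilon^{-\rho})$ that always returns a feasible solution. With probability at least $1-1/n$, its weight is at most $f^*+\varepsilon w_{\max}$.

*Proof.* Fix an optimal set $Y^*$ and a type $i$. Let $k$ be the least power of two with $ku\ge t+2u$, so that $k=O(\kappa)=O(n)$. Assign the items of $X_i$ independently and uniformly to the $k$ leaves of a complete binary tree.

For a node $\nu$ with $p$ leaves, let $s_\nu$ be the weight of the items of $Y_i^*$ below it. Its mean is $p\,w(Y_i^*)/k\le pu$, and its variance is at most $pu^2$. For $\lambda\ge1$, Bernstein's inequality bounds the probability of a deviation exceeding $\lambda\sqrt p\,u$ by $2e^{-\lambda/3}$. Choose $\lambda=\Theta(\log n)$ so that, with probability at least $1-1/(2n)$, no such deviation occurs at any node for either type.

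We compute a set $A_\nu$ of subset sums of the items below each node, with the invariant
$$[s_\nu-\Delta,s_\nu]\subseteq A_\nu+[-\Delta,0]. \tag{12}$$
At a leaf, take the union of $O(\log n)$ runs of Lemma 8(ii) with $H=(1+\lambda)u$. The probability that all runs fail at some leaf is then at most $1/(2n)$.

Consider siblings $\nu,\nu'$ with $p$ leaves each. Only elements of $A_\nu$ within $\Delta$ of $s_\nu$ matter in (12), and likewise for $\nu'$. These elements lie in $[0,(p+\lambda\sqrt p+1)u]$. Since $s_\nu$ and $s_{\nu'}$ have the same mean, these elements also differ from one another by at most $D=4\lambda\sqrt p\,u$.

Cut the range into $O(\sqrt p)$ blocks of length $D$. Apply Lemma 8(i) to the parts of $A_\nu$ and $A_{\nu'}$ in equal or adjacent blocks, and assign the union of the results to the parent. Applying (12) for $\nu$ and then for $\nu'$ proves it for the parent.

This level of the tree costs
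$$\tilde O\bigl((k/p)\sqrt p\,(\sqrt p\,N)^\rho\bigr)=\tilde O\bigl(k\,p^{(\rho-1)/2}N^\rho\bigr).$$
The leaves cost $\tilde O(n+kN^\rho)$, so the total is $\tilde O(n+k^{(1+\rho)/2}N^\rho)$.

Finally, run Steps 3 and 4 with $V_i=(A_{\mathrm{root}}+[-\Delta,0])\cap[b_i,\infty)$, recovering the subsets by descending the trees. If Step 3 has no solution, return all items. The output is always feasible. When no failure occurs, (12) gives $w(Y_i^*)\in V_i$, and the proof of Theorem 1 applies. $\square$

**Corollary 1.** For $m\le2$, $0<\varepsilon\le1$ and instances satisfying (1), a feasible solution of weight at most $(1+\varepsilon)f^*$ can be found deterministically in
$$O\bigl(n\log n+\min\{\varepsilon^{-2}/\kappa,\ (\varepsilon\kappa)^{-3}\}\bigr)$$
time. It can also be found, with probability at least $1-1/n$, in $\tilde O(n+\varepsilon^{-\rho}\kappa^{-(\rho-1)/2})$ time.

*Proof.* If $\varepsilon\kappa\le1$, apply Theorem 1 or Theorem 2 with accuracy $\varepsilon\kappa$. Otherwise, apply Theorem 1 with accuracy $1$. The error is at most $\varepsilon t\le\varepsilon f^*$. $\square$

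## 4. Concluding Remarks

For two types, we reduced the error from $\varepsilon t$ to $\varepsilon w_{\max}$, and showed that $O(n\log n+\varepsilon^{-3})$ operations suffice however large the package is. The guarantee extends to every fixed number of types with a larger power of $1/\varepsilon$. When $\kappa$ is bounded, the two notions of error agree up to a constant, and Theorem 2 only matches the bound derived from Bringmann and Nakos.

The additive guarantee contains exact knapsack with small weights, by a version of their reduction$^{(5)}$. Take knapsack items with integer weights $a_j\le A$ and profits $p_j$, a capacity $C$ with $A<C<\sum_ja_j$, and a profit goal $1\le P\le\sum_jp_j$. Add $A$ items of weight $1$ and profit $0$, so that every packing extends to weight exactly $C$. With $\Lambda=4\sum_jp_j$, form an instance of one type with $w_j=\Lambda a_j+p_j$ and $b_1=t=\Lambda C+P$. Then $f^*\le\Lambda(C+1/4)$ if the goal is attainable, and $f^*\ge\Lambda(C+1)$ otherwise. Accuracy $\varepsilon=1/(4A)$ separates these cases.

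The term $\varepsilon^{-3}$ thus corresponds to the $O(n+A^3)$ knapsack bound of Polak et al.$^{(12)}$. For polynomially bounded data, knapsack is now known to be solvable with subquadratic dependence on $A$ (see Zhou$^{(8)}$). We have not reached such an exponent here. Whether error $\varepsilon w_{\max}$ is attainable in $\tilde O(n+\varepsilon^{-\rho})$ time remains open.

## References

(1) Imahori, S., Karuno, Y., and Tateishi, K., Dynamic programming algorithms for producing food mixture packages by automatic combination weighers, *Journal of Advanced Mechanical Design, Systems, and Manufacturing*, Vol. 8, No. 5, (2014).

(2) Imahori, S., Karuno, Y., and Tateishi, K., Pseudo-polynomial time algorithms for combinatorial food mixture packing problems, *Journal of Industrial and Management Optimization*, Vol. 12, (2016), pp. 1057–1073.

(3) Karuno, Y. and Nakahama, O., Performance of a heuristic total weight in combinatorial mixture packaging of two types of items.

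(4) Kellerer, H., Mansini, R., Pferschy, U., and Speranza, M.G., An efficient fully polynomial approximation scheme for the subset-sum problem, *Journal of Computer and System Sciences*, Vol. 66, (2003), pp. 349–370.

(5) Bringmann, K. and Nakos, V., A fine-grained perspective on approximating Subset Sum and Partition, *Proceedings of SODA*, (2021), arXiv:1912.12529.

(6) Chen, L., Lian, J., Mao, Y., and Zhang, G., From convolution to knapsack approximation, (2026), arXiv:2611.22809.

(7) Alman, J. and Vassilevska Williams, V., Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, (2026), arXiv:2610.06783.

(8) Zhou, H., Bounded knapsack in truly subquadratic time, (2026), arXiv:2611.15792.

(9) Buchem, M., Rohwedder, L., Vredeveld, T., and Wiese, A., Additive approximation schemes for load balancing problems, *Proceedings of ICALP*, (2021), Article 42.

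(10) Erdős, P. and Heilbronn, H., On the addition of residue classes mod $p$, *Acta Arithmetica*, Vol. 9, (1964), pp. 149–159.

(11) Eisenbrand, F. and Weismantel, R., Proximity results and faster algorithms for integer programming using the Steinitz lemma, *ACM Transactions on Algorithms*, Vol. 16, No. 1, (2020).

(12) Polak, A., Rohwedder, L., and Węgrzycki, K., Knapsack and Subset Sum with small items, *Proceedings of ICALP*, (2021).

(13) Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., and Wilber, R., Geometric applications of a matrix-searching algorithm, *Algorithmica*, Vol. 2, (1987), pp. 195–208.

(14) Bringmann, K. and Cassis, A., Faster 0-1-knapsack via near-convex min-plus-convolution, *Proceedings of ESA*, (2023).
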